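# The sample size needed to compare two sparse Gaussian Bayesian networks of unknown ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

The comparison of two Gaussian Bayesian networks on $p$ nodes is studied when the graph ordering is unknown and the noise variances may differ between populations. Zhang et al. (2021) established consistency of an approximated posterior probability of network differentiation for $O(p)$ edges and $\log n/p\to\infty$. Here the networks have at most $m\ge p$ edges, and differential pairs lie at Kullback–Leibler distance at least $\varepsilon\le1$ from all identical pairs. A version of that probability, maximized over graphs and orderings and suitably penalized, is consistent once both sample sizes are of larger order than $\min\{m\log p,\ p^{3/2}\sqrt{\log p}\}/\varepsilon$. For comparable sample sizes and $\varepsilon$ below an absolute constant, this rate is optimal when $m\le p^{3/2-\delta}$ for a fixed $\delta>0$, and optimal within a factor $(\log p)^2$ for every $m$. In particular, order $p\log p$ observations are needed for $O(p)$ edges, even when the two networks differ in a single coefficient. Under eigenvalue bounds and suitable hyperparameters, consistency of the exact posterior probability is also proved.

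**Keywords:** Bayesian methods; Differential Gaussian Bayesian network; Information percolation; Minimax testing; Ordering; Posterior consistency

## 1. Introduction

### 1.1. A question from epigenetic epidemiology

Zhang et al. (2021) asked whether DNA methylation at 23 CpG sites follows the same directed network in subjects who were and were not exposed to smoke in utero. The ordering of the sites was unknown. They introduced an indicator $\eta$, equal to one when the two networks have the same coefficients, and approximated its conditional posterior probability.

Their Proposition states that this approximation tends to the true value of $\eta$ under three assumptions: the networks have $O(p)$ edges, the two sample sizes grow at the same speed, and $\log n/p\to\infty$. The last assumption asks for more than exponentially many subjects in the number of sites. The statement is also conditional on an ordering, which is the quantity that such a study lacks. This article determines how many subjects are needed when the ordering is unknown.

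### 1.2. Literature review

For network construction, Cao et al. (2019) and Lee and Cao (2022) proved high-dimensional posterior selection consistency with the ordering given. With the ordering unknown, van de Geer and Bühlmann (2013) analyzed penalized likelihood uniformly over orderings; our upper bounds follow that general approach. Chang and Taskin (2026) proved high-dimensional Bayes factor consistency for an ordering shared by several networks, assuming faithfulness. These works concern recovery of graphs or orderings.

For network comparison, Huang and Zhang (2021) proposed bootstrap tests based on quadratic inference functions. Wang et al. (2018) consistently estimated the skeleton of the difference graph under an analogue of faithfulness. Canonne et al. (2017) tested equality of two discrete Bayesian network distributions, and Lee et al. (2021) gave optimal Bayesian tests for equality of covariance matrices. Equality of distributions is a different hypothesis from ours, since identical networks may have different noise variances. For undirected Ising models, Gangrade et al. (2020) showed that detecting a sparse change can be as hard as learning the whole model. We are not aware of an earlier minimax rate for the hypothesis of Zhang et al. (2021).

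Our lower bound uses the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020). Random layered graphs also appear in lower bounds for testing acyclicity by queries (Bender and Ron, 2002). The new ingredient is a pair of Gaussian networks in which one changed coefficient can be explained by changed noise variances exactly when a hidden directed path is absent.

Section 2 gives the model, the priors and four propositions. Propositions 1 and 3 are the main results. Section 3 discusses what remains open, and the Appendices contain the proofs.

## 2. Methodology

### 2.1. The model

Let $p\ge3$ and $N=p(p-1)/2$. For $g\in\{x,y\}$ we observe $n_g$ independent vectors from $N(0,\Sigma_g)$, the two samples being independent, where
$$\Sigma_g=(I-B_g)^{-1}D_g(I-B_g)^{-T}.$$
The entry $(B_g)_{ji}$ is the coefficient of parent $i$ in the regression of node $j$. The diagonal matrix $D_g$ contains the positive noise variances. Both $B_x$ and $B_y$ are strictly lower triangular in one unknown ordering. Put $n=n_x+n_y$ and $n_*=\min(n_x,n_y)$.

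The networks are *identical*, $\eta=1$, if $B_x=B_y$. The matrices $D_x$ and $D_y$ are unrestricted. For an integer $p\le m\le N$, let $\mathcal P_m$ be the set of pairs $(\Sigma_x,\Sigma_y)$ generated by networks with at most $m$ edges each. Let $\mathcal I_m\subset\mathcal P_m$ be the pairs generated by identical networks with at most $m$ edges.

The condition $B_x\ne B_y$ does not by itself make a difference detectable. Take $\gamma_x=1/3$, $\gamma_y=2/3$, and in population $g$ let
$$u\sim N(0,1),\qquad v=\gamma_gu+N(0,2/9).\tag{1}$$
The same law is described by $v\sim N(0,\gamma_g)$ and $u=v+N(0,1-\gamma_g)$, and now the coefficient is common to both populations. We therefore measure differentiation by
$$\Delta=\min\Big\{1,\ \inf_{(\Sigma_x',\Sigma_y')\in\mathcal I_N}\sum_g\mathrm{KL}(\Sigma_g\|\Sigma_g')\Big\},$$
where KL is the Kullback–Leibler divergence between centered normal laws. The proof in Zhang et al. (2021) uses a separation of this kind implicitly, when it takes pooling to increase the residual variances in every ordering. Example (1) shows that it has to be assumed.

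The following elementary criterion is a form of the joint diagonalization used for models with shifted noise, as in Rothenhäusler et al. (2015).

**Lemma 1.** *Let $M=\Sigma_y\Sigma_x^{-1}$. The pair is generated by identical networks with ordering $\mathcal O$ if and only if $M_{ij}=0$ whenever $i$ precedes $j$ in $\mathcal O$. Hence $\Delta>0$ if and only if the nonzero off-diagonal entries of $M$ contain a directed cycle.*

*Proof.* Write $\Sigma_x=LD_xL^T$ with $L$ unit lower triangular in $\mathcal O$. If $\Sigma_y=LD_yL^T$, then $M=LD_yD_x^{-1}L^{-1}$ is lower triangular. Conversely, if $M$ is lower triangular, then $L^{-1}\Sigma_yL^{-T}=L^{-1}MLD_x$ is lower triangular and symmetric, so it is diagonal. For the last claim, a cycle persists under small perturbations of the pair, and $\mathrm{KL}(\Sigma_g\|\Sigma_g')\to0$ forces $\Sigma_g'\to\Sigma_g$. □

### 2.2. Prior distributions

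The prior odds of $\eta=0$ against $\eta=1$ are $e^{-\lambda_0}$, with $\lambda_0\ge0$. The ordering is uniform. Given the ordering, each of the $N$ admissible coefficients is independently zero with probability $1-q$ and $N(0,V)$ otherwise. One coefficient matrix is drawn when $\eta=1$, and two independent matrices are drawn when $\eta=0$. The $2p$ noise variances are independent inverse gamma variables with fixed parameters. Zhang et al. (2021) use $\lambda_0=0$, $q=1/2$ and a large $V$.

### 2.3. The posterior probability of η

#### 2.3.1. The approximated posterior probability

We keep the form of the approximation in Zhang et al. (2021),
$$p_\lambda=\big[1+\exp(\log b-\log a-\lambda)\big]^{-1},$$
but maximize over the graphs and the ordering, and change the penalty. Define
$$\psi=\min\big\{m\log p,\ p^{3/2}\sqrt{\log p}\big\},$$
and let $\tau>0$ be a tuning parameter.

- If $\psi=m\log p$ (the *sparse case*), $a$ and $b$ are the maxima of the likelihood over $\mathcal I_m$ and $\mathcal P_m$, and $\lambda=\tau$.
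- Otherwise (the *dense case*), they are the maxima over $\mathcal I_N$ and $\mathcal P_N$, and $\lambda=N/2+\tau$.

**Proposition 1.** *There are absolute constants $c,C>0$ with the following property. Assume 1) the underlying pair is in $\mathcal P_m$, and 2) $C\psi\le\tau\le cn_*$.*

*(i) If the pair is in $\mathcal I_m$, then $E(1-p_\lambda)\le Ce^{-c\tau/p}$.*

*(ii) If $n_*\Delta\ge C\tau$, then $E\,p_\lambda\le Ce^{-c\tau/p}$.*

The proof is in Appendix II. No bounds on the coefficients, variances or degrees are used, nor is faithfulness. The two sample sizes need not be comparable.

If $n_*\varepsilon/\psi\to\infty$, the choice $\tau=(n_*\varepsilon\psi)^{1/2}$ gives consistency uniformly over $\mathcal I_m$ and over pairs in $\mathcal P_m$ with $\Delta\ge\varepsilon$. For $m=O(p)$ and fixed $\varepsilon$, the requirement $\log n/p\to\infty$ is thus replaced by
$$n_*/(p\log p)\to\infty.\tag{2}$$

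#### 2.3.2. The exact posterior probability

Let $\pi_1$ be the posterior probability of $\eta=1$ under the priors of Section 2.2, with all other parameters integrated out. The role of the penalty is now played by
$$\tau=\lambda_0+N\log\frac1{1-q}.$$

**Proposition 2.** *Fix $K\ge1$ and a constant $a_0$ that is sufficiently large in terms of $K$. Assume 1) the underlying pair is in $\mathcal P_m$, with all eigenvalues in $[1/K,K]$, 2) $1/n\le q\le1/2$ and $p^{a_0}\le V\le n^{a_0}$, and 3) $Cm\log n\le\tau\le cn_*$. Then (i) and (ii) of Proposition 1 hold with $\pi_1$ in place of $p_\lambda$. The constants $c,C$ depend only on $K$, $a_0$ and the inverse gamma parameters.*

The proof is in Appendix III. Suppose that $m=O(p)$, that $n_x\asymp n_y$, and that $\Delta$ is bounded away from zero under differentiation. Then (2) implies $n_*/(p\log n)\to\infty$. So $q=1/p$ and a suitable $\lambda_0$ make the exact posterior consistent under (2). With the original values $\lambda_0=0$ and $q=1/2$, and $V$ as in assumption 2), it is consistent when $\log n=o(p)$ and $p^2=o(n)$.

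### 2.4. A lower bound on the sample size

The *risk* of a test is its largest error probability over $\mathcal I_m$ plus its largest error probability over pairs in $\mathcal P_m$ with $\Delta\ge\varepsilon$. A test that ignores the data has risk one.

**Proposition 3.** *There are absolute constants $\varepsilon_0,c>0$, and a constant $c_\delta>0$ for each $\delta\in(0,1/2]$, with the following property. Let $p\to\infty$, with $p\le m\le N$ and $0<\varepsilon\le\varepsilon_0$ allowed to depend on $p$. Assume either*

*(a) $m\le p^{3/2-\delta}$ for a fixed $\delta$, and $\max(n_x,n_y)\le c_\delta\,m\log p/\varepsilon$; or*

*(b) $\max(n_x,n_y)\le c\,\psi/\{\varepsilon(\log p)^2\}$.*

*Then every test has risk at least $1-o(1)$. This remains true when all eigenvalues are restricted to $[1/100,100]$, and differential networks are required to share their graph and differ in one coefficient only, equal to $1/3$ in one population and $2/3$ in the other. In case (a) with $m=O(p)$, all degrees may also be restricted to $O(\log p)$.*

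The proof is in Appendix IV. For $n_x\asymp n_y$, $\varepsilon\le\varepsilon_0$ and $p\le m\le p^{3/2-\delta}$, Propositions 1 and 3 show that the sample size needed is of exact order
$$m\log p/\varepsilon.$$
In particular, no procedure can replace $p\log p$ in (2) by a quantity of smaller order.

### 2.5. More nodes than observations

The networks used for Proposition 3 contain many weak edges. A stronger form of separation permits $p\gg n$. For a directed cycle among the off-diagonal entries of $M$, call the smallest $|M_{ij}|$ along it its *strength*.

**Proposition 4.** *Assume 1) all eigenvalues are in $[1/K,K]$, 2) each column of $\Sigma_x^{-1}$ has at most $d$ nonzero entries, and 3) $n_*\ge C(d\log p+t)$ with $t\ge1$. Put $r=C\{(d\log p+t)/n_*\}^{1/2}$, where $C$ depends only on $K$. There is a test, computable in polynomial time for fixed $d$, that is correct with probability at least $1-Ce^{-t}$ whenever $\eta=1$ or $M$ has a cycle of strength greater than $2r$.*

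The test and the proof are in Appendix V.

## 3. Summary and Discussion

For $O(p)$ edges, comparable sample sizes and a small fixed separation, comparing two networks of unknown ordering takes order $p\log p$ observations. The rate is attained by a penalized likelihood approximation to the posterior. Under eigenvalue bounds, the exact posterior is consistent under the same condition (2). The lower bound shows that even one large change in a coefficient requires this many observations, because weak edges elsewhere decide whether the changed edge can be reversed.

Several questions remain. For $m\ge p^{3/2-o(1)}$, our bounds differ by a factor of up to $(\log p)^2$. The lower bound concerns the larger sample size, so it does not settle very unbalanced designs. The procedures in Propositions 1 and 2 need an upper bound on the number of edges and a tuned penalty. They also involve a search or sum over orderings, whose computation we have not studied. The constants have not been optimized or calibrated numerically.

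## Appendix I. Bounds on the likelihood

Throughout, $t\ge1$, and $c,C$ denote positive constants that may change from line to line. We use Chernoff's and Bernstein's inequalities and three further standard facts.

- **(F1)** For an $n\times k$ standard normal matrix, the largest singular value exceeds $\sqrt n+\sqrt k+y$ with probability at most $e^{-y^2/2}$. If $n\ge k$, the smallest is below $\sqrt n-\sqrt k-y$ with probability at most $e^{-y^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** $|\chi_k^2-k|\le2\sqrt{ky}+2y$ with probability at least $1-2e^{-y}$ (Laurent and Massart, 2000).
- **(F3)** A $1$-Lipschitz function of a standard normal vector exceeds its mean by $y$ with probability at most $e^{-y^2/2}$.

Consider one population, with covariance $\Sigma$, sample second-moment matrix $S$ and log-likelihood $\ell$. For a set $F$ of nodes, put $e_F=\|\Sigma_{FF}^{-1/2}S_{FF}\Sigma_{FF}^{-1/2}-I\|$. Apply (F1) with $y^2=4|F|\log p+2t$ and take a union bound. With probability at least $1-2e^{-t}$,
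$$e_F^2\le C(|F|\log p+t)/n_g\le1/16\tag{3}$$
for all $F$ such that $n_g$ exceeds a sufficiently large multiple of $|F|\log p+t$.

Let $\theta_1,\dots,\theta_p$ be the eigenvalues of $\Sigma'^{-1}\Sigma$. The Kullback–Leibler and Bhattacharyya divergences are
$$\mathrm{KL}=\tfrac12\sum_i(\theta_i-1-\log\theta_i),\qquad H=\tfrac12\sum_i\log\frac{1+\theta_i}{2\sqrt{\theta_i}}.$$
Each summand is comparable to $(\theta_i-1)^2$ on $[1/2,3/2]$ and is bounded away from zero outside that interval. Hence, with absolute constants,
$$\min(1,\mathrm{KL})\asymp\min(1,H)\asymp\min\Big\{1,\sum_i(\theta_i-1)^2\Big\}.\tag{4}$$

Encode the regression of node $j$, with coefficients $\beta$ and variance $\sigma^2$, by the vector $u$ with $u(j)=1/\sigma$, entries $-\beta/\sigma$ at the parents, and zeros elsewhere. Define
$$\phi_j(u)=-\log u(j)+\tfrac12u^T\Sigma u,$$
and define $\hat\phi_j$ in the same way with $S$ in place of $\Sigma$. Up to a constant, the log-likelihood of a network with vectors $u_1,\dots,u_p$ is $-n_g\sum_j\hat\phi_j(u_j)$.

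For $F\ni j$, let $u^*$ minimize $\phi_j$ over vectors supported on $F$. It encodes the population regression of $j$ on $F\setminus\{j\}$, and $\|u^*\|_\Sigma^2:=u^{*T}\Sigma u^*=1$. For $u$ supported on $F$, put $h=u-u^*$. Convexity of $-\log$ gives
$$k_j:=\phi_j(u)-\phi_j(u^*)\ge\tfrac12\|h\|_\Sigma^2.\tag{5}$$
If $e_F\le1/4$, the inequality $e_F\|h\|_\Sigma\le\|h\|_\Sigma^2/8+2e_F^2$ then gives
$$\hat\phi_j(u)-\hat\phi_j(u^*)\ge k_j-\tfrac12e_F\|h\|_\Sigma^2-e_F\|h\|_\Sigma\ge\tfrac12k_j-2e_F^2.\tag{6}$$

**Lemma 2.** *Let $n_g\ge C(p\log p+t)$. With probability at least $1-Ce^{-t}$, for every acyclic graph $G$ and every network on $G$, with covariance $\Sigma'$,*
$$\ell(\Sigma')-\ell(\Sigma)\le-cn_g\min\{1,\mathrm{KL}(\Sigma\|\Sigma')\}-\frac{n_g}4\sum_jk_j+C_0\{(|G|+p)\log p+pt\}.$$
*Here $|G|$ is the number of edges, $k_j$ is computed with $F$ consisting of $j$ and its parents in $G$, and the constants are absolute.*

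*Proof.* Let $\Sigma_G$ be the covariance of the network on $G$ formed by the population regressions. Then
$$\mathrm{KL}(\Sigma\|\Sigma')=\mathrm{KL}(\Sigma\|\Sigma_G)+\sum_jk_j.$$
By (3) and (6),
$$\ell(\Sigma')-\ell(\Sigma_G)\le-\frac{n_g}2\sum_jk_j+C\{(|G|+p)\log p+pt\}.$$
Next, $E\exp[\{\ell(\Sigma_G)-\ell(\Sigma)\}/2]=\exp\{-n_gH(\Sigma,\Sigma_G)\}$. There are at most $p^{2s}$ graphs with $s$ edges. Markov's inequality and a union bound therefore give, with probability at least $1-2e^{-t}$,
$$\ell(\Sigma_G)-\ell(\Sigma)\le-2n_gH(\Sigma,\Sigma_G)+6|G|\log p+2t\quad\text{for all }G.$$
Add the two bounds and use (4). □

## Appendix II. Proof of Proposition 1

Put $\omega=\psi+pt$ and suppose $n_*\ge C\omega$. Let $T=\log b-\log a$ in the sparse case, and $T=\log b-\log a-N/2$ in the dense case. We show that, with probability at least $1-Ce^{-t}$,
$$T\le C\omega\ \text{ on }\mathcal I_m,\qquad T\ge cn_*\Delta-C\omega\ \text{ on }\mathcal P_m.\tag{7}$$

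This suffices. Take $t=c_1\tau/p$ with $c_1$ small. Assumption 2), with suitable constants, ensures that $t\ge1$, that $n_*\ge C\omega$, and that the term $C\omega$ in (7) is at most $\tau/2$. The exponent $T-\tau$ in $p_\lambda$ is then at most $-\tau/2$ in (i) and at least $\tau/2$ in (ii).

### The sparse case

Let $\ell_0$ be the joint log-likelihood at the underlying pair, and apply Lemma 2 to both populations.

**1. Underlying η = 1.** We have $\log a\ge\ell_0$, while Lemma 2 gives $\log b\le\ell_0+C\omega$.

**2. Underlying η = 0.** We have $\log b\ge\ell_0$. Every pair in $\mathcal I_m$ satisfies $\sum_g\min\{1,\mathrm{KL}(\Sigma_g\|\Sigma_g')\}\ge\Delta$. Lemma 2 therefore gives $\log a\le\ell_0-cn_*\Delta+C\omega$.

### The dense case

Fix any ordering $\mathcal O$ and number the nodes accordingly. For $j\ge2$, let $U_g$ contain the first $j-1$ data columns of population $g$. Given $U_g$, column $j$ follows a normal linear model with some coefficients $\beta_g$ and variance $\sigma_g^2$. Let $\hat\beta_g$ be the least squares estimate, and write the residual sum of squares as $n_g\sigma_g^2R_{gj}$.

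Let $a(\mathcal O)$ be the maximum likelihood of identical networks with this ordering, so that $a=\max_{\mathcal O}a(\mathcal O)$. The maximum $b$ is unconstrained and can be computed in any ordering. Maximizing over the variances gives
$$2\log\frac b{a(\mathcal O)}=\sum_{j\ge2}T_j,\qquad T_j=\min_\beta\sum_gn_g\log\Big(1+\frac{\|U_g(\beta-\hat\beta_g)\|^2}{n_g\sigma_g^2R_{gj}}\Big).$$
Define
$$Q_j=\min_\beta\sum_g\frac{\|U_g(\beta-\hat\beta_g)\|^2}{\sigma_g^2},\qquad \nu_j=\min_\beta\sum_g\frac{\|U_g(\beta-\beta_g)\|^2}{\sigma_g^2},\qquad \bar e_j=\max_g|R_{gj}-1|.$$

Given the earlier columns, $Q_j$ is the squared norm of a normal vector in dimension $j-1$, with identity covariance and a mean of squared norm $\nu_j$. Splitting off the direction of the mean, or any direction if the mean is zero, gives
$$Q_j=A_j+(\zeta_j+\sqrt{\nu_j})^2,\qquad A_j\sim\chi^2_{j-2},\quad\zeta_j\sim N(0,1).$$
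Also $n_gR_{gj}\sim\chi^2_{n_g-j+1}$. The conditional laws of $(A_j,\zeta_j,R_{xj},R_{yj})$ do not depend on the earlier columns, so these vectors are independent over $j$.

Put $\bar t=p\log p+t$. Then $\bar t\le\omega$ and $p^2\bar t\le\omega^2$. We claim that, with probability at least $1-Ce^{-\bar t}$,
$$\Big|\sum_jA_j-N\Big|\le C\omega,\qquad\sum_j\zeta_j^2\le C\omega,\qquad\sum_jA_j^2\le C\omega^2,\qquad\sum_j\bar e_j^2\le\tfrac14.\tag{8}$$

The first two bounds follow from (F2). So does $\max_jA_j\le C\bar t$, which gives $\sum_jA_j^2\le C\bar t(p^2+\omega)\le C\omega^2$.

For the last bound, $\{\sum_j(\sqrt{R_{gj}}-1)^2\}^{1/2}$ is distributed as an $n_g^{-1/2}$-Lipschitz function of a standard normal vector. Its mean square is at most $\sum_jE(R_{gj}-1)^2\le2p/n_g+p^3/n_g^2$. By (F3) and $n_*\ge C\omega$, it is at most $1/10$ with probability at least $1-e^{-\bar t}$, for each $g$. This proves the last bound.

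Since $p!\,e^{-\bar t}\le e^{-t}$, we may assume (8) for all orderings at once. It implies $\sum_jA_j\bar e_j\le C\omega$ and $\max_jA_j\le n_*$. By (3), we may also assume $S_g\succeq\Sigma_g/2$ for both populations.

**1. Underlying η = 1.** In a true ordering, every $\nu_j$ is zero. Therefore
$$T_j\le\frac{Q_j}{1-\bar e_j}\le A_j+2A_j\bar e_j+2\zeta_j^2.$$
Summing gives $2\log(b/a)\le N+C\omega$.

**2. Underlying η = 0.** Let $f(y)=n_*\log(1+y/n_*)$. The function $n_g\log(1+y/n_g)$ increases with $n_g$, and $f$ is increasing and subadditive. Hence $T_j\ge f\{Q_j/(1+\bar e_j)\}$. For $0\le y\le n_*$ and $y'\ge0$,
$$f(y+y')=f(y)+n_*\log\Big(1+\frac{y'}{n_*+y}\Big)\ge y-\frac{y^2}{2n_*}+\min\Big(\frac{y'}4,\frac{n_*}2\Big).$$
Apply this to the two terms of $Q_j/(1+\bar e_j)$, and use $(\zeta_j+\sqrt{\nu_j})^2\ge\nu_j/2-\zeta_j^2$. We obtain
$$T_j\ge A_j-A_j\bar e_j-\frac{A_j^2}{2n_*}-\frac{\zeta_j^2}8+\frac{\min(\nu_j,n_*)}{16}.\tag{9}$$

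Let $\Delta_j$ be the minimum defining $\nu_j$ when $U_g^TU_g$ is replaced by the population covariance of the first $j-1$ nodes. Then $\nu_j\ge n_*\Delta_j/2$. Form identical networks from the minimizing coefficients, keeping the variances $\sigma_g^2$ at each node. Their total divergence from the underlying pair is $\sum_j\Delta_j/2$, so $\sum_j\Delta_j\ge2\Delta$. It follows that $\sum_j\min(\nu_j,n_*)\ge n_*\Delta$.

By (8) and (9), every ordering satisfies
$$2\log\{b/a(\mathcal O)\}\ge N+n_*\Delta/16-C\omega.$$
This proves (7). □

## Appendix III. Proof of Proposition 2

The prior probability of a graph $G$, given a compatible ordering, is $(1-q)^N\{q/(1-q)\}^{|G|}$. Write the marginal likelihoods under $\eta=1$ and $\eta=0$ as $(1-q)^N\tilde a$ and $(1-q)^{2N}\tilde b$. Then
$$\pi_1=[1+\exp(\log\tilde b-\log\tilde a-\tau)]^{-1}.$$
As in Appendix II, it suffices to prove (7) for $T=\log\tilde b-\log\tilde a$, now with $\omega=m\log n+pt$ and $n_*\ge C\omega$. In particular $p\le n$. We work on the events of (3) and Lemma 2 for both populations.

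**Upper bounds.** Consider a node with $s\ge1$ parents. The eigenvalue bounds give $u^*(j)\ge K^{-1/2}$ and $\|u^*\|\le K^{1/2}$. If $k_j\le1/(8K^2)$, then (5) gives $\|u-u^*\|\le K^{-1/2}/2$, and hence $\|\beta\|\le4K$. Consequently, for $\beta\sim N(0,VI_s)$,
$$E\sup_{\sigma}e^{-n_gk_j/4}\le\Big(\frac{4K}{\sqrt V}\Big)^s+e^{-n_*/(32K^2)}\le p^{-(2C_0+3)s}.$$
The last inequality holds because $V\ge p^{a_0}$, $s\le p$ and $n_*\ge Cp\log p$.

Now integrate the bound of Lemma 2. The slab integrals for a graph $G$ contribute at most $p^{-(2C_0+3)|G|}$. The terms $C_0|G|\log p$ contribute at most $p^{2C_0|G|}$, even when $G$ is shared by both populations. Since $q/(1-q)\le1$ and $\sum_Gp^{-3|G|}\le2$,
$$\log\tilde b\le\ell_0+C\omega,\qquad\log\tilde a\le\ell_0-cn_*\Delta+C\omega.\tag{10}$$

**Lower bounds.** We use the usual prior mass argument (Ghosal et al., 2000). Restrict the integral to a true ordering, the true graphs, and the box of half-width $1/n$ around the true nonzero coefficients and variances.

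The true coefficient vector at each node has norm at most $K$, the true variances lie in $[1/K,K]$, and $\|S_g\|\le2K$. Every partial derivative of the log-likelihood is therefore at most $Cn$ in absolute value on the box. The box has at most $2m+2p$ coordinates, so the log-likelihood is at least $\ell_0-Cm$ there. Its weight in $\tilde a$ or $\tilde b$ is at least
$$\frac1{p!}\Big(\frac{cq}{n\sqrt V}\Big)^{2m}\Big(\frac cn\Big)^{2p}\ge e^{-Cm\log n}.$$
Thus $\log\tilde a\ge\ell_0-C\omega$ on $\mathcal I_m$, and $\log\tilde b\ge\ell_0-C\omega$ on $\mathcal P_m$. Together with (10), these bounds prove (7). □

## Appendix IV. Proof of Proposition 3

We construct a random pair of networks depending on a uniform sign $s$. The pair is identical when $s=-1$ and separated when $s=+1$. We then show that the data carry almost no information about $s$.

### Step 1. The networks

Choose an integer $J$, and let $k$ be the largest power of two not exceeding $p/(2^{14}J)$. The parameters are as follows.

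- In case (a), $J=\lceil2/\delta\rceil$, $\rho=m/(16Jk^2)$ and $\mu^2=(\delta/2)\log p$.
- In case (b), $J=\lceil\log p\rceil$, $\rho=\min\{m/(16Jk^2),\,1/(8\sqrt k)\}$ and $\mu=1$.

For large $p$, both choices satisfy $\rho\le1$, $\rho k\ge2^{10}$ and $\mu\ge1$. Put $\alpha^2=C_1\varepsilon/(\rho k^2)$, where $C_1$ is an absolute constant fixed in Step 2.

Take disjoint layers $\mathcal V_0,\dots,\mathcal V_J$ of $k$ nodes each. Attach a complete binary tree with root $u$ and leaves $\mathcal V_0$, directed away from $u$. Attach another with root $z$ and leaves $\mathcal V_J$, directed toward $z$. All tree edges have coefficient $1/4$.

Label the first tree $+1$ and the second tree $s$. Give the nodes of the intermediate layers independent uniform labels in $\{-1,+1\}$. Mark each pair $(i,j)\in\mathcal V_{l-1}\times\mathcal V_l$ independently with probability $\rho$. Insert the edge $i\to j$, with coefficient $\alpha$, if the pair is marked and its two labels agree.

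Let $W$ be the resulting coefficient matrix. The nodes fall into levels, starting with $u$ at level zero, and every edge goes from one level to the next. The root $u$ is standard normal in both populations. Every other node introduced so far has noise variance $1$ in population $x$ and $r_j$ in population $y$. Here $r_j=1/2$ on even levels and $r_j=1$ on odd levels.

Finally, add a node
$$v=z+\gamma_gu+N(0,2/9),\qquad\gamma_x=1/3,\quad\gamma_y=2/3.$$
At most $(J+3)k\le p$ nodes have been used. The rest are isolated and standard normal. The two networks share their graph and differ only in the coefficient of $u\to v$.

Let $\mathcal G$ be the event that all of the following hold.

1. Each intermediate layer has at least $k/4$ labels $+1$.
2. Each two consecutive layers have at most $2\rho k^2$ marked pairs, and each node is in at most $12\max(\rho k,\log p)$ marked pairs.
3. Any two subsets of consecutive layers, each of size at least $k/8$, have at least $\rho k^2/128$ marked pairs between them.

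Chernoff's inequality gives $P(\mathcal G)\to1$. For the third condition, the union bound is $J4^ke^{-\rho k^2/512}\le J(4/e^2)^k$. The event $\mathcal G$ is independent of $s$.

On $\mathcal G$, the number of edges, and the number in the system (11) below, is at most $4k+m/8+3\le m$. In case (a) with $m=O(p)$, all degrees are $O(\log p)$.

We next bound the eigenvalues. Take $\varepsilon_0\le1/(1800C_1)$. A block of $W$ between consecutive layers has squared Frobenius norm at most $2C_1\varepsilon\le1/4$. A tree block has operator norm $\sqrt2/4$. Since $W^TW$ is block diagonal by levels, $\|W\|\le1/2$. Writing $\mathbf 1_j$ for a coordinate vector,
$$I-B_g=(I-W)\{I-\mathbf 1_v(\mathbf 1_z+\gamma_g\mathbf 1_u)^T\}.$$
The second factor and its inverse have norm at most $3$, and the noise variances lie in $[2/9,1]$. All eigenvalues of $\Sigma_g$ therefore lie in $[1/100,100]$.

### Step 2. Identity and separation

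Work on $\mathcal G$. As in (1), the equations for $u$ and $v$ can be rewritten as
$$v=z+\epsilon_v,\qquad u=v-z+\epsilon_u,\tag{11}$$
where $\epsilon_v$ and $\epsilon_u$ have variances $\gamma_g$ and $1-\gamma_g$. These two noises are independent of each other and of all the other noises.

The whole vector now satisfies $\Gamma X=\epsilon$, with the same invertible matrix $\Gamma$ in both populations. Hence $M=\Gamma^{-1}R\Gamma$, where $R$ is the diagonal matrix of the variance ratios $r_j$ of population $y$ to population $x$. In particular $r_u=1/2$, which agrees with the rule for even levels, and $r_v=2$.

**1. The case s = −1.** No edge of $W$ joins opposite labels. List the negative nodes by level, then $v$, then the positive nodes by level. The rewritten system is triangular in this ordering, so the pair is in $\mathcal I_m$.

**2. The case s = +1.** Column $i$ of $M$ is the solution $w$ of $\Gamma w=R\Gamma\mathbf 1_i$. Adding the two equations (11) shows that $w_u$ is the sum of the $u$ and $v$ entries of the right side.

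For $i=z$, this gives $M_{uz}=r_u-r_v=-3/2$. For any other node $i$ with a level, we have $\Gamma\mathbf 1_i=\mathbf 1_i-\sum_jW_{ji}\mathbf 1_j$, and we solve level by level. The solution vanishes up to and including the level of $i$, except that $w_i=r_i$. On the next level, $w_j=(r_i-r_j)W_{ji}$. Thus
$$|M_{uz}|=3/2,\qquad|M_{ji}|=W_{ji}/2\ \text{ for every edge }i\to j\text{ of }W.\tag{12}$$

Let $(\Sigma_x',\Sigma_y')$ be any identical pair, with ordering $\mathcal O$ and matrix $M'$. If $u$ precedes $z$, Lemma 1 gives $M'_{uz}=0$, so $\|M-M'\|_F\ge3/2$.

Otherwise, let $P$ consist of $u$ and all nodes after it, so that $z\notin P$. By Lemma 1, $M'_{ji}=0$ whenever $i\in P$ and $j\notin P$. If a tree edge leaves $P$, then (12) gives $\|M-M'\|_F\ge1/8$.

If no tree edge leaves $P$, then $\mathcal V_0\subset P$ and $\mathcal V_J\cap P=\emptyset$. For some $l$, the set $P$ therefore contains at least half of the positive nodes of $\mathcal V_{l-1}$ and fewer than half of those of $\mathcal V_l$. By conditions 1 and 3, at least $\rho k^2/128$ edges with coefficient $\alpha$ leave $P$.

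In all cases,
$$\|M-M'\|_F^2\ge\min\{1/64,\ C_1\varepsilon/512\}.$$

Suppose $\sum_g\mathrm{KL}(\Sigma_g\|\Sigma_g')$ is below a small absolute constant. Then (4) and the eigenvalue bounds show that $\|\Sigma_y-\Sigma_y'\|_F^2$ and $\|\Sigma_x^{-1}-\Sigma_x'^{-1}\|_F^2$ are at most a constant times this sum. The same follows for $\|M-M'\|_F^2$. Hence, for an absolute $c_2>0$,
$$\Delta\ge c_2\min\{1/64,\ C_1\varepsilon/512\}.$$
Taking $C_1=512/c_2$ and $\varepsilon_0\le c_2/64$ gives $\Delta\ge\varepsilon$.

### Step 3. Reduction to independent observations of the edges

Put
$$n_0=\frac{\rho k^2\mu^2}{1800\,C_1\varepsilon}\ge k.$$
In case (a), $n_0\varepsilon$ is a constant, depending on $\delta$, times $m\log p$. In case (b),
$$n_0\varepsilon\asymp\min\{m/\log p,\ (p/\log p)^{3/2}\}=\psi/(\log p)^2.$$
We may therefore assume $n_x,n_y\le n_0$.

For each pair $(i,j)$ in consecutive layers and each $g$, let
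$$Z^g_{ji}=W_{ji}+(\alpha/\mu)N(0,1),$$
with independent noises. Note that $(\alpha/\mu)^2=1/(1800n_0)$.

The data can be simulated from $Z$ without knowing $W$ or $s$. Proceed level by level, ending with $v$. Nodes outside $\mathcal V_1,\dots,\mathcal V_J$ have known equations. For $j\in\mathcal V_l$ with $l\ge1$, let $U$ be the $n_g\times k$ matrix already generated for $\mathcal V_{l-1}$, and let $\sigma^2\ge1/2$ be the noise variance of $j$. Stop if $\|U\|>30\sqrt{n_0}$. Otherwise generate column $j$ as
$$UZ^g_{j\cdot}+N\big(0,\ \sigma^2I-(\alpha/\mu)^2UU^T\big).$$
The covariance displayed is positive semidefinite. Given $W$ and the earlier columns, the new column has exactly the required law $N(UW_{j\cdot},\sigma^2I)$.

On $\mathcal G$, (F1) and the eigenvalue bound show that the probability of stopping is at most $2Je^{-n_0/2}=o(1)$. Any test based on the data therefore yields a rule based on $Z$ for guessing $s$. The sum of its two error probabilities is at most the risk of the test plus $o(1)$.

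### Step 4. The observations do not reveal the sign

For a pair $e$ in consecutive layers, let $b_e$ indicate agreement of its labels. Given the labels, the vectors $Z_e=(Z^x_e,Z^y_e)$ are independent. Their density is $f_0$, that of $N(0,(\alpha/\mu)^2I_2)$, if $b_e=0$. If $b_e=1$, it is $f_1=(1-\rho)f_0+\rho f_0(\cdot-(\alpha,\alpha))$. Put
$$\kappa=\int\frac{(f_1-f_0)^2}{f_0}=\rho^2(e^{2\mu^2}-1).$$
In case (a), $2k\kappa\le C_\delta p^{-\delta}$. In case (b), $2k\kappa\le1/4$. In both cases $k(2k\kappa)^J\to0$.

We use the erasure comparison of Polyanskiy and Wu (2020) and include its short proof. Let $f_\theta=\theta f_1+(1-\theta)f_0$. By the Cauchy–Schwarz inequality, $\theta(1-\theta)(\sqrt{f_1}+\sqrt{f_0})^2\le f_\theta$. Therefore
$$\theta(1-\theta)\int\frac{(f_1-f_0)^2}{f_\theta}\le\int(\sqrt{f_1}-\sqrt{f_0})^2\le\kappa.$$
Differentiating twice shows that $\kappa$ times the binary entropy of $\theta$, minus the differential entropy of $f_\theta$, is concave in $\theta$. By Jensen's inequality, mutual information then satisfies $I(s;Z_e)\le\kappa I(s;b_e)$ for every joint law of $(s,b_e)$.

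Apply this conditionally on all the other observations. It shows that the information about $s$ cannot decrease if $Z_e$ is replaced by an observation that reveals $b_e$ with probability $\kappa$ and reveals nothing otherwise. Make this replacement for each pair in turn.

Suppose no undirected path of revealed pairs joins $\mathcal V_0$ to $\mathcal V_J$. Changing the sign of $s$, and of all labels connected to $\mathcal V_J$ by revealed pairs, then leaves the observations unchanged. So $s$ is conditionally uniform. A connecting path contains at least $J$ pairs, and there are at most $k(2k)^J$ paths of length $J$ starting in $\mathcal V_0$. Thus
$$I(s;Z)\le k(2k\kappa)^J\log2\to0.$$

By Pinsker's inequality, the total variation distance between the laws of $Z$ under $s=+1$ and $s=-1$ is at most $\sqrt{2I(s;Z)}=o(1)$. The two error probabilities of every rule therefore sum to at least $1-o(1)$. Step 3 completes the proof. □

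## Appendix V. Proof of Proposition 4

Using population $x$, let $\hat u_j$ minimize $\hat\phi_j$ over vectors with at most $d$ nonzero entries and $u(j)>0$. This requires at most $p^d$ least squares fits. Estimate column $j$ of $M$ by
$$\hat M_{\cdot j}=S_y\,\hat u_j(j)\,\hat u_j.$$
The test declares $\eta=0$ if the off-diagonal entries with $|\hat M_{ij}|>r$ contain a directed cycle.

The unrestricted minimizer of $\phi_j$ is $u^*=\Sigma_x^{-1}\mathbf 1_j/\{(\Sigma_x^{-1})_{jj}\}^{1/2}$. It has at most $d$ nonzero entries, and $u^*(j)u^*=\Sigma_x^{-1}\mathbf 1_j$.

Apply (5) and (6) with $F$ the union of the supports of $\hat u_j$ and $u^*$, so that $|F|\le2d$. Since $\hat\phi_j(\hat u_j)\le\hat\phi_j(u^*)$, we get $\|\hat u_j-u^*\|_{\Sigma_x}^2\le8e_F^2$. By (3) and the eigenvalue bounds, with probability at least $1-2e^{-t}$,
$$\max_j\|\hat u_j(j)\hat u_j-\Sigma_x^{-1}\mathbf 1_j\|\le C\{(d\log p+t)/n_*\}^{1/2}.$$

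Condition on the first sample. Each $\hat M_{ij}$ is an average of $n_y$ independent products of two normal variables with bounded variances. Its mean is entry $i$ of $\Sigma_y\hat u_j(j)\hat u_j$. Bernstein's inequality and a union bound over the $p^2$ entries give $\max_{i,j}|\hat M_{ij}-M_{ij}|\le r$ with probability at least $1-Ce^{-t}$.

On this event, every retained entry is nonzero in $M$. By Lemma 1, no cycle is found when $\eta=1$. Every cycle of strength greater than $2r$ is retained. □
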